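# Sequential Operator Multipliers in Convex Vector Optimization and the Positive Approximation Property

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine the ordered Banach spaces $(Y,K)$ in which the sequential Lagrange multiplier rule holds without scalarization, with positive operators as multipliers. The problems have continuous cone-convex data on a separable reflexive space, and no constraint qualification is imposed. Sequences of multipliers characterize the lower bounds, and hence the ideal solutions, of all such problems if and only if the identity of $Y$ can be approximated from below, uniformly on compact sets, by sums of positive rank one operators. For a normal generating cone this means Riesz interpolation together with the positive approximation property. For these cones we also find the exact conditions for nets of multipliers and for uniform convergence on bounded sets. Order completeness, which governs the classical rule, is neither necessary nor sufficient. The sequential rule holds in $C[0,1]$, and it fails for a linear program on a Hilbert space with values in a uniformly convex Banach lattice.

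*2020 Mathematics Subject Classification.* Primary: 90C29, 90C46; Secondary: 46B28, 46B40.

*Key words and phrases.* Convex vector optimization, sequential optimality conditions, operator multipliers, Riesz interpolation, positive approximation property.

## 1. Introduction

Lagrange multipliers enter vector optimization in two ways. One can scalarize the objective and use functionals, or keep the objective and use positive operators with values in the ordered objective space. The second approach rests on the Hahn–Banach–Kantorovich theorem (see [13, 22]) and needs two hypotheses: a constraint qualification and order completeness of the objective space. For the underlying extension theorem, order completeness is known to be necessary [3, 21].

In scalar convex programming the constraint qualification can be avoided by using sequences of multipliers, as shown by Thibault [20], Jeyakumar, Lee and Dinh [12], and Boţ, Csetnek and Wanka [4]. In finite dimensions facial reduction is an alternative, with recent developments in [11, 18]. Boţ, Grad and Wanka [5] brought sequential conditions to the problem

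$$(P_v)\qquad v\text{-}\min_{\substack{x\in M\\ G(x)\in -C}}F(x),$$

where $F$ takes values in a Banach space $Y$ ordered by a closed convex cone $K$. Their conditions describe the minimizers of a scalarization $s\circ F$.

We ask when the sequential rule holds for $F$ itself. Suppose that $F(x)\ge y$ for all feasible $x$. The main case is $y=F(a)$ with $a$ feasible, when $a$ is called an ideal solution. Are there positive operators $T_n$ such that

$$\operatorname{dist}\big(F(x)+T_nG(x)-y,\;K\big)\to0\qquad\forall x\in M\,?$$

Theorem 3.6 gives, for an arbitrary closed convex cone $K$, a necessary and sufficient condition for this to hold for all continuous cone-convex problems on separable reflexive spaces $X$. When $K$ is normal and generating, our results take the following form.

| Multipliers required for all problems | Necessary and sufficient condition on $Y$ |
|---|---|
| Nets, $X$ any Banach space | Riesz interpolation |
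| Sequences, $X$ finite dimensional | Riesz interpolation |
| Sequences, $X$ separable reflexive | Riesz interpolation and the positive approximation property |
| The same, with uniform convergence on bounded sets | These two properties and the Schur property |

Thus sequences remove both classical hypotheses in spaces such as $C[0,1]$. They also meet a new obstruction, which can occur in order complete spaces even when $X$ is a Hilbert space (Example 2).

Operator multipliers also appear in Farkas lemmas for the relation $F(x)\notin y-\operatorname{int}K$, which belongs to weak efficiency [7], and set-valued multipliers are used for minimal points in [9]. The work closest to our proofs comes from Banach space theory. Grothendieck [10] showed that reflexivity turns approximation on compact sets into bounded approximation. This was extended to weakly compact operators by Lima, Nygaard and Oja [14], and to convex sets of approximating operators by Lissitsin and Oja [15]. For linear $F$, our Theorem 3.5 is essentially contained in these results. For nonlinear $F$ we combine Grothendieck's idea with a Jensen inequality whose weights are positive functionals. The links between interpolation and positive tensors used in Subsection 3.2 are variants of results of Andô [2], Namioka and Phelps [16] and Nielsen [17]. Example 2 adapts the idea of Szankowski's lattice without the approximation property [19].

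Section 2 fixes the notation and lists the results we quote. Section 3 contains the characterization, its particular cases and the counterexamples. Section 4 gives conditions for ideal solutions in terms of subgradients at nearby points, and a characterization of efficient solutions. For the latter we prove only that our condition on $K$ is sufficient.

## 2. Preliminaries

All spaces are real Banach spaces. We write $B_X$ for the closed unit ball of $X$, $L(X,Y)$ for the continuous linear operators, and $x^*\otimes y$ for the operator $x\mapsto\langle x^*,x\rangle y$.

Let $K\subseteq Y$ be a closed convex cone. It induces the order $\le$ and has the dual cone $K^+$. Put $K_1^+=K^+\cap B_{Y^*}$ and

$$d(y):=\operatorname{dist}(y,K)=\max_{\lambda\in K_1^+}\langle\lambda,-y\rangle .$$

The function $d$ is sublinear, is bounded by the norm and vanishes exactly on $K$. Moreover, $y\le y'$ implies $d(y')\le d(y)$. A map $F:X\to Y$ is *$K$-convex* if $\lambda F:=\langle\lambda,F(\cdot)\rangle$ is convex for each $\lambda\in K^+$.

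Let $\mathcal Q$ be the set of finite sums of operators $\nu\otimes k$ with $\nu\in K^+$ and $k\in K$. These are the operators on $Y$ that factor positively through some $(\mathbb R^N,\mathbb R^N_+)$.

**Definition 2.1.** The cone $K$ is *approximately simplicial on compact sets* (respectively, *on finite sets*) if for every compact (respectively, finite) $D\subseteq Y$ and every $\varepsilon>0$ there is $Q\in\mathcal Q$ with
$$d(y-Qy)\le\varepsilon\qquad\forall y\in D .$$

No bound on $\|Q\|$ is required.

The cone is *generating* if $Y=K-K$, and it is *normal* if and only if $Y^*=K^+-K^+$. If both hold, there is $\gamma\ge1$ such that each element of $Y$ or $Y^*$ is a difference of two positive elements whose norms sum to at most $\gamma$ times its norm (see [1]). Consequently

$$\|y\|\le\gamma\max\{d(y),d(-y)\},\qquad u\le y\le v\ \Rightarrow\ \|y\|\le\gamma\max\{\|u\|,\|v\|\}.\tag{1}$$

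The space $Y$ has

- the *Riesz interpolation property* if, whenever $p_i\le q_j$ for $i,j\in\{1,2\}$, some $t$ satisfies $p_i\le t\le q_j$ for all $i,j$;
- the *positive approximation property* if its identity can be approximated, uniformly on compact sets, by positive operators of finite rank;
- the *Schur property* if its weakly null sequences are norm null.

We use the following classical results.

**(R1)** (Riesz–Kantorovich, Kakutani; see [1, 8].) If $K$ is normal and generating and $Y$ has the Riesz interpolation property, then $Y^*$ is an order complete vector lattice. The ideal generated by a nonzero $\lambda\in K^+$ is then lattice isomorphic to $C(\Sigma)$ for a compact Hausdorff space $\Sigma$, with $\lambda$ corresponding to $1$.

**(R2)** (Hahn–Banach–Kantorovich; see [13].) A sublinear map from a vector space into an order complete vector lattice has a linear minorant.

**(R3)** (Davis, Figiel, Johnson and Pełczyński [6].) Each weakly compact subset of $Y$ lies in $J(B_X)$ for some reflexive $X$ and $J\in L(X,Y)$. For a countable set, passing to a subspace makes $X$ separable.

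**(R4)** (Grothendieck [10].) Each compact subset of $Y$ lies in the closed convex hull of a norm null sequence.

## 3. Sequential Operator Multipliers for Problems with Geometric and Cone Constraints

Throughout, the data of $(P_v)$ satisfy the following assumptions. The set $M\subseteq X$ is closed and convex, and $C\subseteq Z$ is a closed convex cone. The map $F:X\to Y$ is continuous and $K$-convex, and $G:X\to Z$ is continuous and $C$-convex. The feasible set $\Omega=M\cap G^{-1}(-C)$ is nonempty. We write $L_+(Z,Y)$ for the set of $T\in L(Z,Y)$ with $T(C)\subseteq K$.

**Definition 3.1.** A vector $y\in Y$ is a *lower bound* of $(P_v)$ if $F(\Omega)\subseteq y+K$. A point $a\in\Omega$ is an *ideal solution* if $F(a)$ is a lower bound. A *multiplier sequence* for $y$ is a sequence $(T_n)$ in $L_+(Z,Y)$ with

$$d\big(F(x)+T_nG(x)-y\big)\to0\qquad\forall x\in M.\tag{2}$$

*Multiplier nets* are defined in the same way.

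For feasible $x$ we have $T_nG(x)\le0$, so $d(F(x)-y)\le d(F(x)+T_nG(x)-y)$. Hence every $y$ with a multiplier sequence or net is a lower bound. Our subject is the converse.

For a nonempty closed convex set $\Omega\subseteq X$, let $\mathcal B(\Omega)$ be the convex cone of finite sums of maps $x\mapsto b(x)k$, where $k\in K$ and $b$ is a continuous affine function that is nonnegative on $\Omega$. Put $E=X\times\mathbb R$ with the norm $\|x\|+|t|$. We identify a continuous affine map $B$ on $X$ with the linear map on $E$ for which $B(x,1)=B(x)$.

The first lemma applies the scalar asymptotic Farkas lemma (compare [12]) term by term.

**Lemma 3.2.** *Let $X$ be reflexive and let $\Omega$ be the feasible set of $(P_v)$. For $B\in\mathcal B(\Omega)$ and $\varepsilon>0$ there is $T\in L_+(Z,Y)$ of finite rank with*
$$d\big(B(x)+TG(x)\big)\le\varepsilon(1+\|x\|)\qquad\forall x\in M.$$

*Proof.* Let $\mathcal N\subseteq E^*$ be the convex cone of continuous affine functions $\beta$ such that $\beta+z^*G\ge0$ on $M$ for some $z^*\in C^+$. We claim that every continuous affine $b$ that is nonnegative on $\Omega$ lies in the norm closure of $\mathcal N$.

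Otherwise reflexivity yields $(x,t)\in E$ at which $b$ is negative and all elements of $\mathcal N$ are nonnegative. Since $1\in\mathcal N$, we have $t\ge0$. Adding a small positive multiple of $(x_0,1)$ with $x_0\in\Omega$ and rescaling, we may assume $t=1$. The continuous affine functions that are nonnegative on $M$ belong to $\mathcal N$, so $x\in M$. For $z^*\in C^+$, take a continuous affine minorant $\alpha$ of $z^*G$ that is exact at $x$. Then $-\alpha\in\mathcal N$, so $\langle z^*,G(x)\rangle\le0$. Thus $x\in\Omega$, contradicting $b(x)<0$.

Now write $B=\sum_i b_i\otimes k_i$ and let $\delta>0$. The claim gives $z_i^*\in C^+$ with $b_i+z_i^*G\ge-\delta(1+\|\cdot\|)$ on $M$. For $T=\sum_i z_i^*\otimes k_i$ we obtain
$$B(x)+TG(x)\ge-\delta(1+\|x\|)\sum_ik_i\qquad\forall x\in M.$$
It remains to take $\delta$ small. $\square$

It is therefore enough to approximate $F-y$ from below by elements of $\mathcal B(\Omega)$. To obtain one sequence that works at every point, we need a uniform bound on these elements. For a finite rank operator $B\in L(E,Y)$ consider the seminorm

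$$\|B\|_K=\sup_{e\in B_E}d(Be)=\sup\{|\langle\lambda,Be\rangle|:e\in B_E,\ \lambda\in K_1^+\}.$$

The next lemma is an ordered form of Grothendieck's representation of integral forms.

**Lemma 3.3.** *Let $E$ be separable and reflexive. Let $\psi$ be a linear functional on the finite rank operators in $L(E,Y)$ with $|\psi(B)|\le\delta\|B\|_K$. Then there are at most countably many $u_j\in B_E$ and $\mu_j\in K^+$ such that*
$$\psi(B)=\sum_j\langle\mu_j,Bu_j\rangle,\qquad\sum_j\|\mu_j\|\le2\delta .$$
*If $\dim E<\infty$, finitely many suffice.*

*Proof.* Give $B_E$ the weak topology and $K_1^+$ the weak\* topology. For $B$ of finite rank, the function $(e,\lambda)\mapsto\langle\lambda,Be\rangle$ is continuous on the compact product and has supremum norm $\|B\|_K$. Hence there is a signed Radon measure $\pi$ of total variation at most $\delta$ with
$$\psi(B)=\int\langle\lambda,Be\rangle\,d\pi(e,\lambda).$$
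The integrands are odd in $e$. Reflecting the negative part of $\pi$ by $e\mapsto-e$, we may assume $\pi\ge0$.

Since $E$ is separable, its norm and weak Borel sets agree. Choose countably valued Borel maps $h_r:B_E\to B_E$ with $\|h_r(e)-e\|\le2^{-r-2}$ for $r\ge1$. Put $h_0=0$ and $g_r=h_r-h_{r-1}$. Then $e=\sum_rg_r(e)$ and $\sum_r\sup\|g_r\|\le2$. For each value $u$ of $g_r$, the weak\* integral
$$\mu_{r,u}=\int_{\{g_r(e)=u\}}\lambda\,d\pi$$
belongs to $K^+$ and has norm at most $\pi\{g_r(e)=u\}$. Thus $\psi(B)=\sum_{r,u}\langle\mu_{r,u},Bu\rangle$ and $\sum_{r,u}\|\mu_{r,u}\|\|u\|\le2\delta$. Normalizing the nonzero vectors $u$ gives the assertion.

If $\dim E<\infty$, enclose $B_E$ in a polytope with vertices $2u_1,\dots,2u_N$, where $u_j\in B_E$. A triangulation gives continuous functions $\theta_j\ge0$ with $\sum_j\theta_j=1$ and $e=2\sum_j\theta_j(e)u_j$. Take $\mu_j=2\int\theta_j(e)\lambda\,d\pi$. $\square$

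The condition on the cone enters through the following Jensen inequality.

**Lemma 3.4.** *Let $\Omega\subseteq X$ be nonempty, closed and convex, and let $F:X\to Y$ be continuous and $K$-convex with $F(\Omega)\subseteq K$. Consider at most countably many $x_i\in X$ and $\lambda_i\in K^+$ such that $(x_i)$ and $(F(x_i))$ are bounded, $\sum_i\|\lambda_i\|<\infty$, and*
$$\sum_i\langle\lambda_i,B(x_i)\rangle\ge0\qquad\forall B\in\mathcal B(\Omega).\tag{3}$$
*Assume that $K$ is approximately simplicial on compact sets, or that the family is finite and $K$ is approximately simplicial on finite sets. Then $\sum_i\langle\lambda_i,F(x_i)\rangle\ge0$.*

*Proof.* Fix $k\in K$ and $\nu\in K^+$, and put $m=\sum_i\langle\lambda_i,k\rangle$. If $m>0$, let $\bar x=m^{-1}\sum_i\langle\lambda_i,k\rangle x_i$. By (3), every continuous affine function that is nonnegative on $\Omega$ is nonnegative at $\bar x$. So $\bar x\in\Omega$, and the scalar Jensen inequality gives
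$$\sum_i\langle\lambda_i,k\rangle\langle\nu,F(x_i)\rangle\ge m\langle\nu,F(\bar x)\rangle\ge0 .$$
If $m=0$, the left side vanishes. Therefore $\sum_i\langle\lambda_i,QF(x_i)\rangle\ge0$ for all $Q\in\mathcal Q$.

Choose $\alpha_i\ge1$ with $\sum_i\alpha_i\|\lambda_i\|<\infty$ and, if the family is infinite, $\alpha_i\to\infty$. The set $D=\{F(x_i)/\alpha_i\}\cup\{0\}$ is compact, and it is finite for a finite family. With $Q$ as in Definition 2.1,
$$\sum_i\langle\lambda_i,F(x_i)\rangle\ge\sum_i\langle\lambda_i,F(x_i)-QF(x_i)\rangle\ge-\varepsilon\sum_i\alpha_i\|\lambda_i\| .$$
Let $\varepsilon\to0$. $\square$

We now prove a sequential sandwich theorem, which takes the place of (R2).

**Theorem 3.5.** *Assume one of the following:*

*i) $X$ is separable and reflexive, and $K$ is approximately simplicial on compact sets;*

*ii) $X$ is finite dimensional, and $K$ is approximately simplicial on finite sets.*

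*Let $\Omega\subseteq X$ be nonempty, closed and convex, and let $F:X\to Y$ be continuous and $K$-convex with $F(\Omega)\subseteq K$. Then there are $B_n\in\mathcal B(\Omega)$ such that $\sup_n\|B_n\|_K<\infty$ and $d(F(x)-B_n(x))\to0$ uniformly on compact subsets of $X$.*

*Proof.* After a translation, $0\in\Omega$. Choose $r,L>0$ with $\|F(x)\|\le L$ for $\|x\|\le r$, and put $R=2L(2+1/r)$. We claim that for all $x_1,\dots,x_m\in X$ and $\varepsilon>0$ there is $B\in\mathcal B(\Omega)$ with

$$\|B\|_K\le R,\qquad d\big(F(x_i)-B(x_i)\big)\le\varepsilon\quad(i=1,\dots,m).\tag{4}$$

Suppose not. The tuples $(F(x_i)-B(x_i)-k_i)_{i\le m}$, with $B\in\mathcal B(\Omega)$, $\|B\|_K\le R$ and $k_i\in K$, form a convex set. Its distance from the origin in the maximum norm of $Y^m$ is at least $\varepsilon$. Separation gives $\lambda_1,\dots,\lambda_m\in Y^*$ with
$$\sum_{i\le m}\langle\lambda_i,F(x_i)-B(x_i)-k_i\rangle\le-\varepsilon$$
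for all these tuples. Necessarily $\lambda_i\in K^+$. Put
$$\sigma=\sum_{i\le m}\langle\lambda_i,F(x_i)\rangle,\qquad\varphi(B)=\sum_{i\le m}\langle\lambda_i,B(x_i)\rangle,\qquad\delta=-\frac{\sigma+\varepsilon}{R}.$$
Taking $B=0$ and $k_i=0$ shows that $\delta\ge0$. By homogeneity, $\varphi(B)\ge-\delta\|B\|_K$ on $\mathcal B(\Omega)$.

On the finite rank operators in $L(E,Y)$ define
$$p(A)=\inf_{B\in\mathcal B(\Omega)}\{\delta\|A-B\|_K+\varphi(B)\}.$$
This function is sublinear, $|p(A)|\le\delta\|A\|_K$, and $p\le\varphi$ on $\mathcal B(\Omega)$. Let $-\psi$ be a linear minorant of $p$. Then $|\psi(A)|\le\delta\|A\|_K$ and $\varphi+\psi\ge0$ on $\mathcal B(\Omega)$. Lemma 3.3 gives
$$\psi(B)=\sum_j\langle\mu_j,B(v_j,t_j)\rangle,\qquad\mu_j\in K^+,\quad\|v_j\|+|t_j|\le1,\quad\sum_j\|\mu_j\|\le2\delta .$$

Put $\rho=1+1/r$ and extend the original family by
$$\lambda_{m+j}=(t_j+\rho)\mu_j,\qquad x_{m+j}=\frac{v_j}{t_j+\rho}.$$
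Since $1/r\le t_j+\rho\le2+1/r$, we have $\lambda_{m+j}\in K^+$, $\|x_{m+j}\|\le r$ and $L\sum_j\|\lambda_{m+j}\|\le R\delta$. For $B\in\mathcal B(\Omega)$ we have $B(0,1)\in K$, because $0\in\Omega$. Hence
$$\sum_{i\ge1}\langle\lambda_i,B(x_i)\rangle=\varphi(B)+\psi(B)+\rho\sum_j\langle\mu_j,B(0,1)\rangle\ge0 .$$
In case ii) the extended family is finite. So Lemma 3.4 applies in both cases and yields
$$0\le\sum_{i\ge1}\langle\lambda_i,F(x_i)\rangle\le\sigma+R\delta=-\varepsilon .$$
This contradiction proves the claim.

Apply (4) with $\varepsilon=1/n$ to the first $n$ terms of a dense sequence in $X$, obtaining $B_n$. The functions $f_n=d(F(\cdot)-B_n(\cdot))$ tend to zero on a dense set and satisfy
$$|f_n(x)-f_n(x')|\le\|F(x)-F(x')\|+R\|x-x'\| .$$
Being equicontinuous, they tend to zero uniformly on compact sets. $\square$

For the converse we use a family of linear programs. Let $X$ be separable and $J\in L(X,Y)$. The open sets $\{x:\langle\nu,Jx\rangle<0\}$, $\nu\in K^+$, cover $X\setminus J^{-1}(K)$, and countably many of them suffice. Scale the corresponding functionals $\nu_l$ so that $\sum_l\|\nu_l\|^2<\infty$, and define $\Lambda:Y\to\ell^2$ by $\Lambda y=(\langle\nu_l,y\rangle)_l$. The problem

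$$(P_J)\qquad v\text{-}\min_{\substack{x\in X\\ -\Lambda Jx\in-\ell^2_+}}Jx$$

has feasible set $J^{-1}(K)$ and the ideal solution $0$. For $y=0$, condition (2) reads

$$d(Jx-T_n\Lambda Jx)\to0\qquad\forall x\in X.\tag{5}$$

For every $T\in L_+(\ell^2,Y)$, the operator $T\Lambda$ is the norm limit of the operators $\sum_{l\le N}\nu_l\otimes Te_l\in\mathcal Q$.

**Theorem 3.6.** *For a closed convex cone $K$ in a Banach space $Y$ the following statements are equivalent:*

*a) $K$ is approximately simplicial on compact sets;*

*b) for every $(P_v)$ with $X$ separable and reflexive, each lower bound has a multiplier sequence;*

*c) for every $(P_v)$ with $X$ separable and reflexive, $M=X$, $Z=\ell^2$, $C=\ell^2_+$ and linear $F,G$, for which $0$ is an ideal solution, the value $0$ has a multiplier sequence.*

*In this case the operators in b) can be chosen of finite rank and such that (2) holds uniformly on compact subsets of $M$.*

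*Proof.* a) ⇒ b). Let $y$ be a lower bound and apply Theorem 3.5 to $F-y$. Lemma 3.2, applied to $B_n$ with $\varepsilon=1/n$, gives positive finite rank operators $T_n$ with

$$d\big(F(x)+T_nG(x)-y\big)\le d\big(F(x)-y-B_n(x)\big)+\frac{1+\|x\|}{n}\qquad\forall x\in M.\tag{6}$$

This proves b) and the last assertion. Clearly b) implies c).

c) ⇒ a). The function $y\mapsto d(y-Qy)$ is convex and continuous. By (R4) it therefore suffices to verify Definition 2.1 on a null sequence $(y_j)$ of nonzero vectors. Apply (R3) to the compact set $\{\|y_j\|^{-1/2}y_j\}\cup\{0\}$. We obtain a separable reflexive $X$, an operator $J\in L(X,Y)$ and $x_j\to0$ with $Jx_j=y_j$.

Let $(T_n)$ satisfy (5). The functions $q_n(x)=d(Jx-T_n\Lambda Jx)$ are continuous, sublinear and pointwise bounded. By the uniform boundedness principle they are equi-Lipschitz, so they tend to zero uniformly on the compact set $\{x_j\}\cup\{0\}$. Thus $\sup_jd(y_j-T_n\Lambda y_j)\to0$. Since $T_n\Lambda$ is a norm limit of elements of $\mathcal Q$, a) follows. $\square$

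**Remark 1.** The natural cones of $c_0$, $\ell^p$ and $L^p$, $1\le p<\infty$, satisfy a), as truncations and finite conditional expectations show. So does the cone of nonnegative functions in the Sobolev space $W^{r,p}(\mathbb T^N)$, $r\in\mathbb N$, $1\le p<\infty$, although it is not normal. There the Fejér means are contractions converging pointwise to the identity, and discretizing the convolution approximates each of them in norm by elements of $\mathcal Q$.

**Remark 2.** Separability, which is not needed in the scalar case, cannot be omitted here. Let $\Gamma$ be uncountable, $X=M=Y=\ell^2(\Gamma)$ and $Z=c_0(\Gamma)$, with the natural cones. Let $F(x)=x$ and $G(x)=-x$, so that $0$ is an ideal solution. A positive $T:Z\to Y$ satisfies $\sum_{i\in\Gamma}\|Te_i\|^2\le\|T\|^2$. Hence any sequence of such operators annihilates a common unit vector $e_i$, and (2) fails for $y=0$ at $x=-e_i$.

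### 3.1. Nets and the Case when $X$ is Finite Dimensional

**Theorem 3.7.** *For a closed convex cone $K$ in a Banach space $Y$ the following statements are equivalent:*

*a) $K$ is approximately simplicial on finite sets;*

*b) for every $(P_v)$ with $\dim X<\infty$, each lower bound has a multiplier sequence;*

*c) for every $(P_v)$ on an arbitrary Banach space $X$, each lower bound has a multiplier net.*

*Proof.* a) ⇒ b) follows from (6), using case ii) of Theorem 3.5.

b) ⇒ c). Given a finite set $D\subseteq M$ and $\varepsilon>0$, restrict the problem to the span of $D$ and one feasible point. This gives a positive $T$ with $d(F(x)+TG(x)-y)\le\varepsilon$ on $D$. These operators form a multiplier net indexed by the pairs $(D,\varepsilon)$.

c) ⇒ a). For a finite $D\subseteq Y$, apply c) to $(P_J)$, where $J$ is the inclusion of $\operatorname{span}D$ in $Y$. Then approximate a suitable $T\Lambda$ in norm by an element of $\mathcal Q$. $\square$

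### 3.2. The Case when $K$ is Normal and Generating

In this subsection $K$ is normal and generating. By (1), applied on the set $D\cup(-D)$, we may replace $d(y-Qy)$ by $\|y-Qy\|$ in Definition 2.1.

**Lemma 3.8.** *For a normal generating cone the following statements are equivalent:*

*a) $K$ is approximately simplicial on finite sets;*

*b) whenever $p_i\le q_j$ for $i,j\in\{1,2\}$, there are $t\in Y$ and $e\in K$, with $\|e\|$ arbitrarily small, such that $p_i-e\le t\le q_j+e$ for all $i,j$;*

*c) $Y$ has the Riesz interpolation property.*

*Proof.* a) ⇒ b). Let $Q=\sum_l\nu_l\otimes k_l\in\mathcal Q$ be close to the identity at the four points. The vector $t=\sum_l\max_i\langle\nu_l,p_i\rangle k_l$ satisfies $Qp_i\le t\le Qq_j$. Since $K$ is generating, the small vectors $p_i-Qp_i$ and $Qq_j-q_j$ have a common upper bound $e\in K$ of small norm.

b) ⇒ c). Statement b) extends by induction to arbitrary finite families. For two upper elements, if $(t,e)$ serves $p_1,\dots,p_{m-1}$, apply b) to the lower elements $t-e$ and $p_m$. Then increase the number of upper elements in the same way, using $t+e$.

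Suppose that $p_i-e_n\le t_n\le q_j+e_n$ with $e_n\in K$ and $\|e_n\|\le2^{-n}$. Apply the extended statement to the lower elements $p_1,p_2,t_n-e_n$ and the upper elements $q_1,q_2,t_n+e_n$. We obtain a next pair $(t_{n+1},e_{n+1})$ of the same kind with
$$-(e_n+e_{n+1})\le t_{n+1}-t_n\le e_n+e_{n+1}.$$
By (1) the sequence $(t_n)$ converges, and its limit interpolates.

c) ⇒ a). Otherwise some $(y_1,\dots,y_m)$ lies outside the closure of the convex cone $\{(Qy_j)_j:Q\in\mathcal Q\}$. Separation gives $y_j^*\in Y^*$ with
$$\sum_j\langle y_j^*,y_j\rangle<0,\qquad\sum_j\langle\nu,y_j\rangle y_j^*\in K^+\quad\forall\nu\in K^+ .$$
By (R1), identify the ideal generated by $\lambda=\sum_j|y_j^*|$ with $C(\Sigma)$. The second relation then says that $\sum_jy_j^*(\sigma)y_j\in K$ for each $\sigma\in\Sigma$.

For $\varepsilon>0$ choose a finite partition of unity $(\phi_l)$ on $\Sigma$ and points $\sigma_l$ such that $\tilde y_j^*=\sum_ly_j^*(\sigma_l)\phi_l$ satisfies $|\tilde y_j^*-y_j^*|\le\varepsilon\lambda$ for all $j$. Since $\phi_l\in K^+$,
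$$\sum_j\langle\tilde y_j^*,y_j\rangle=\sum_l\Big\langle\phi_l,\sum_jy_j^*(\sigma_l)y_j\Big\rangle\ge0 .$$
Each $y_j$ lies in $K-K$, so the left side tends to $\sum_j\langle y_j^*,y_j\rangle<0$ as $\varepsilon\to0$. This is a contradiction. $\square$

**Theorem 3.9.** *Let $K$ be normal and generating.*

*i) The statements of Theorem 3.7 hold if and only if $Y$ has the Riesz interpolation property.*

*ii) The statements of Theorem 3.6 hold if and only if $Y$ has the Riesz interpolation property and the positive approximation property.*

*iii) If $\operatorname{int}K\ne\emptyset$, the statements of Theorem 3.6 hold if and only if $Y$ has the Riesz interpolation property.*

*Proof.* Assertion i) and the necessity in ii) and iii) follow from Lemma 3.8 and the fact that elements of $\mathcal Q$ are positive and of finite rank.

For sufficiency in ii), let $D$ be compact and let $U$ be a positive finite rank operator close to the identity on $D$. By Lemma 3.8 there is $Q\in\mathcal Q$ arbitrarily close to the identity on a basis of the range of $U$, and hence on $U(D)$. Then $QU\in\mathcal Q$ is close to the identity on $D$.

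For iii), choose $e$ with $e+B_Y\subseteq K$. By (1), every positive operator $Q$ satisfies $\|Q\|\le\gamma\|Qe\|$. It is therefore enough to approximate the identity at $e$ and on a sufficiently fine finite net of $D$. $\square$

In particular, the sequential rule holds in every space $C(S)$ with $S$ compact, whether or not it is order complete. The next two examples show how each condition in ii) can fail.

**Example 1.** Suppose that $Y$ lacks the Riesz interpolation property. This is the case for the positive semidefinite cones of order at least $2$ and the Lorentz cones of dimension at least $3$. Take $p_i\le q_j$ violating Lemma 3.8 b). After a translation all four vectors lie in $K$. Let $M=\mathbb R^4_+$, $C=\mathbb R_+$ and
$$F(x)=x_1q_1+x_2q_2-x_3p_1-x_4p_2,\qquad G(x)=x_3+x_4-x_1-x_2 .$$
Then $0$ is an ideal solution and Slater's condition holds. A multiplier is a vector $t\in K$, and the values of $F+tG$ at the unit vectors are $q_j-t$ and $t-p_i$. A multiplier net for $0$ would thus give the approximate interpolation that we excluded.

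**Example 2.** *There is a linear program on a separable Hilbert space, with $Z=\ell^2$ and values in a separable, uniformly convex, order complete Banach lattice, whose ideal value has a multiplier net but no multiplier sequence.*

*The underlying sets.* Let $\mathbb P$ be the uniform product measure on $\Delta=\{0,1\}^{\mathbb N}$. Put $r_n=\lfloor n/8\rfloor$ and $m_n=2^{r_n}$. For $n\ge1$ and $s\in\{0,1\}$, choose an $r_n$-dimensional space $W_{n,s}$ of $\mathbb F_2$-linear forms in $\omega_1,\dots,\omega_{n-1}$, so that any two of these spaces intersect trivially.

This can be done successively. For $n<8$ the spaces are zero. For $n\ge8$, each new basis vector must avoid the sums $U+W$, where $U$ is the span built so far and $W$ is an earlier space. These sums contain at most $n2^{2r_n}<2^{n-1}$ forms.

A basis of $W_{n,s}$ defines a random variable $\xi_{n,s}$, uniformly distributed on a set of $m_n$ elements. These variables are pairwise independent, and $\xi_{n,s}$ depends only on $\omega_1,\dots,\omega_{n-1}$. Let $I$ be the set of triples $i=(n,s,l)$ with $l$ a value of $\xi_{n,s}$. Put $m(i)=m_n$ and
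$$H_i=\{\omega_n=s,\ \xi_{n,s}=l\},\qquad H_i'=\{\omega_n\ne s,\ \xi_{n,s}=l\}.$$
Considering the first coordinate at which two points differ, we see that

$$H_i\cap H_i'=\emptyset,\qquad\sum_{i\in I}1_{H_i}(\omega)1_{H_i'}(\omega')\ge1\quad\text{for }\omega\ne\omega'.\tag{7}$$

Note also that $\sum_im(i)^{-1-\eta}=2\sum_nm_n^{-\eta}<\infty$ for every $\eta>0$.

*The lattice.* Let $Y$ be the space of $h\in L^2(\mathbb P)$ with
$$\|h\|^4:=\sum_{i\in I}m(i)^{4/5}\,\|h1_{H_i'}\|_2^4<\infty,$$
ordered pointwise. The two sets $H_i'$ with $n=1$ partition $\Delta$, so $Y$ embeds continuously in $L^2$. It is complete by Fatou's lemma. It is an ideal of $L^2$, hence order complete. It is isometric to a subspace of $\ell^4(L^2)$, hence separable and uniformly convex. With $c^4=\sum_im(i)^{-6/5}$ we have $\|1\|\le c$.

*The objective.* Fix $(n,s)$ and let $h=\sum_l\alpha_l1_{H_{(n,s,l)}}$. If the index $i$ begins with $(n,s)$, then $h1_{H_i'}=0$. Otherwise pairwise independence gives
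$$\|h1_{H_i'}\|_2^2\le\frac{\|\alpha\|_2^2}{m_n\,m(i)}.$$
Thus $\|h\|\le c\,m_n^{-1/2}\|\alpha\|_2$. On $X=\ell^2(\{0\}\cup I)$ the formulas
$$Je_0=-1,\qquad Je_i=m(i)^{2/5}1_{H_i}$$
therefore define $J\in L(X,Y)$, with $\|J\|\le c+2c\sum_nm_n^{-1/10}$.

*The obstruction.* Define
$$\langle\lambda_0,h\rangle=\int h\,d\mathbb P,\qquad\langle\lambda_i,h\rangle=m(i)^{-2/5}\int_{H_i'}h\,d\mathbb P .$$
The Cauchy–Schwarz inequality gives $\|\lambda_i\|\le m(i)^{-2/5-1/2-1/5}=m(i)^{-11/10}$, so these norms are summable. By (7), with sums over $\{0\}\cup I$,
$$\sum_i\langle\lambda_i,Je_i\rangle=-1,\qquad\sum_i\langle\lambda_i,k\rangle Je_i\ge0\quad\forall k\in K .$$
The second relation gives $\sum_i\langle\lambda_i,QJe_i\rangle\ge0$ for every $Q\in\mathcal Q$, and hence for every norm limit of such operators.

Suppose that $(T_n)$ satisfied (5) for $(P_J)$. By (1), $T_n\Lambda J\to J$ pointwise, so these operators are uniformly bounded. Dominated convergence would give
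$$0\le\sum_i\langle\lambda_i,T_n\Lambda Je_i\rangle\to-1,$$
which is impossible. A multiplier net exists by Theorem 3.9 i), since $Y$ is a lattice.

### 3.3. Uniform Convergence on Bounded Sets

In the scalar conditions of [5], pointwise and norm convergence of the residuals can be used interchangeably. For operator multipliers the two requirements differ. We need a standard consequence of (R2).

**Lemma 3.10.** *Let $K$ be normal and let $(Y,\le)$ be an order complete vector lattice. Let $\Omega\subseteq X$ be nonempty and convex, and let $F:X\to Y$ be continuous and $K$-convex with $F(\Omega)\subseteq K$. Then there is a continuous affine map $A\le F$ with $A(\Omega)\subseteq K$.*

*Proof.* Fix $x_0\in\Omega$ and put
$$p(x)=\inf\{F(u+tx)/t:u\in\Omega,\ t>0\}.$$
By convexity, the set on the right is bounded below by $-F(x_0-x)$, and $p$ is sublinear. A linear minorant $U$ of $p$ satisfies $U(x-u)\le F(x)$ for $x\in X$ and $u\in\Omega$. In particular $-F(x_0-x)\le Ux\le F(x_0+x)$, so $U$ is continuous by (1). The set $U(\Omega)$ is bounded below by every $Ux-F(x)$. Take $A(x)=Ux-\inf U(\Omega)$. $\square$

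**Theorem 3.11.** *For a normal generating cone the following statements are equivalent:*

*a) for every $(P_v)$ with $X$ separable and reflexive, each lower bound has a multiplier sequence for which (2) holds uniformly on bounded subsets of $M$;*

*b) $Y$ has the Riesz interpolation, positive approximation and Schur properties.*

*Proof.* a) ⇒ b). The first two properties follow from Theorem 3.9. Let $(y_j)$ be weakly null. By (R3) it lies in $J(B_X)$ with $X$ separable and reflexive. Applying a) to $(P_J)$ and using (1), we get $\|J-T_n\Lambda J\|\to0$. Since $\Lambda$ is compact, so is $J$. Hence $\|y_j\|\to0$.

b) ⇒ a). A decreasing sequence that is bounded below in order is weakly Cauchy, because $Y^*=K^+-K^+$. By the Schur property it converges in norm. Consequently a nonempty downward directed set that is bounded below is a Cauchy net, and its limit is its infimum. By interpolation, the upper bounds of any two vectors form such a set. Thus $Y$ is a vector lattice, and it is order complete.

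Let $y$ be a lower bound and apply Lemma 3.10 to $F-y$. The set $A(nB_X)$ is weakly compact, and so it is compact by the Schur property. By Theorem 3.9 there are $Q_n\in\mathcal Q$ with $d(A(x)-Q_nA(x))\le1/n$ for $\|x\|\le n$. Then $B_n=Q_nA\in\mathcal B(\Omega)$ and $d(F(x)-y-B_n(x))\le1/n$ for $\|x\|\le n$. Inequality (6) gives a). $\square$

## 4. Sequential Conditions for Ideal and Efficient Solutions

We now express the multiplier rule as optimality conditions for $(P_v)$. No constraint qualification is assumed.

### 4.1. Ideal Solutions

We use [5, Theorem 3.5] for a linear objective. Let $X$ be reflexive and let $a$ minimize $x^*\in X^*$ on $\Omega$. That theorem provides $x_j\in M$, $z_j^*\in C^+$ and $w_j^*\in\partial(z_j^*G)(x_j)+N_M(x_j)$ with

$$\|x^*+w_j^*\|\to0,\quad x_j\to a,\quad\langle z_j^*,G(a)\rangle\to0,\quad\langle z_j^*,G(x_j)\rangle\to0.\tag{8}$$

Here $\partial$ and $N_M$ denote the subdifferential and normal cone of convex analysis. For the vector map $F$, we write $\partial F(a)$ for the set of $U\in L(X,Y)$ with $U(x-a)\le F(x)-F(a)$ for all $x\in X$.

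**Theorem 4.1.** *Assume i) or ii) of Theorem 3.5. A point $a\in\Omega$ is an ideal solution of $(P_v)$ if and only if there are finite families $(x_{ni},z_{ni}^*,w_{ni}^*,k_{ni})_i$ in $M\times C^+\times X^*\times K$, $n\in\mathbb N$, such that, with $V_n=\sum_iw_{ni}^*\otimes k_{ni}$,*

$$\begin{cases}w_{ni}^*\in\partial(z_{ni}^*G)(x_{ni})+N_M(x_{ni}),\qquad\max_i\|x_{ni}-a\|\to0,\\[2pt]
\sum_i\big(|\langle z_{ni}^*,G(a)\rangle|+|\langle z_{ni}^*,G(x_{ni})\rangle|+|\langle w_{ni}^*,x_{ni}-a\rangle|\big)\|k_{ni}\|\to0,\\[2pt]
d\big(F(x)-F(a)+V_n(x-a)\big)\to0\qquad\forall x\in X.\end{cases}\tag{9}$$

*If in addition $K$ is normal and $Y$ is an order complete vector lattice, the last line can be replaced by: $U+V_n\to0$ pointwise for some $U\in\partial F(a)$.*

*Proof.* Assume (9) and let $x\in\Omega$. The subgradient inequality gives
$$0\ge\langle z_{ni}^*,G(x)\rangle\ge\langle z_{ni}^*,G(x_{ni})\rangle+\langle w_{ni}^*,x-x_{ni}\rangle .$$
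Hence $V_n(x-a)\le u_n$, where
$$u_n=\sum_i\big(\langle w_{ni}^*,x_{ni}-a\rangle-\langle z_{ni}^*,G(x_{ni})\rangle\big)k_{ni}\to0 .$$
It follows that
$$d(F(x)-F(a))\le d\big(F(x)-F(a)+V_n(x-a)\big)+\|u_n\|\to0,$$
so $a$ is ideal.

Conversely, let $a$ be ideal and let $\Theta$ be the closed cone generated by $\Omega-a$. By convexity and continuity, $F\ge F(a)$ on $a+\Theta$. Apply Theorem 3.5 to $F-F(a)$ and this set. The resulting maps have the form
$$B_n(x)=\sum_i\big(\beta_{ni}+\langle x_{ni}^*,x-a\rangle\big)k_{ni},\qquad\beta_{ni}\ge0,\quad x_{ni}^*\in\Theta^+ .$$
Deleting the constants $\beta_{ni}$ does not increase $d(F(x)-F(a)-B_n(x))$. Each $x_{ni}^*$ is minimized on $\Omega$ at $a$, so (8) applies to it. For fixed $n$, take sufficiently late terms of these finitely many sequences, so that $\|V_n+\sum_ix_{ni}^*\otimes k_{ni}\|$ and the two quantities in the first two lines of (9) are at most $1/n$. This proves (9).

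For the last assertion, the modified condition implies the last line of (9), because $F(x)-F(a)+V_n(x-a)\ge(U+V_n)(x-a)$. Conversely, if $a$ is ideal, Lemma 3.10 gives a continuous affine $A\le F-F(a)$ that is nonnegative on $\Omega$. Then $A(a)=0$, the linear part $U$ of $A$ lies in $\partial F(a)$, and $a$ is an ideal solution for the objective $U$. Apply (9) to this objective and use (1). $\square$

### 4.2. Efficient Solutions

Let $K$ be pointed. A point $a\in\Omega$ is *efficient* if $x\in\Omega$ and $F(x)\le F(a)$ imply $F(x)=F(a)$. The following characterization requires neither proper efficiency nor an interior point of $K$.

**Theorem 4.2.** *Let $K$ be pointed and assume i) or ii) of Theorem 3.5. A point $a\in\Omega$ is an efficient solution of $(P_v)$ if and only if there are $P_n\in L_+(Y,Y)$ and $T_n\in L_+(Z,Y)$ with*
$$d\big((\mathrm{Id}+P_n)(F(x)-F(a))+T_nG(x)\big)\to0\qquad\forall x\in M.$$

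*Proof.* The point $a$ is efficient exactly when it is an ideal solution of the problem with objective $F$ and constraints
$$x\in M,\qquad\big(F(x)-F(a),\,G(x)\big)\in-(K\times C).$$
Positive operators from $Y\times Z$ to $Y$ are pairs $(P,T)$ of positive operators. The assertion now follows from Theorem 3.6 or Theorem 3.7, together with the observation after Definition 3.1. $\square$
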